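# The Complexity of MAP Inference on Typical Evidence in Bayesian Networks with Two-Input Logical Findings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference in logically specified Bayesian networks when the graph is arbitrary but the evidence is drawn from the network itself. If each finding is a disjunction of two independent roots, MPE is NP-hard for arbitrary evidence. We show that, with high probability over the evidence, exact MPE and exact MAP over roots take polynomial time whenever each finding is positive with probability at most a constant below 1/2. For arbitrary priors, and with leaks allowed, the Gibbs sampler on $n$ roots has expected relaxation time at most $2n^3$ on every graph, which gives MAP up to additive error. For fair roots, we obtain the same approximation guarantee with arbitrary two-input Boolean findings.

## 1 Introduction

How much of the difficulty of inference lies in the network, and how much in the evidence? Mauá, de Campos and Cozman [14] showed that hardness needs very little from the network. It is enough to have independent roots, and findings that are disjunctions of two roots. But their reductions also choose the evidence, and declare every finding positive. The network itself gives this event a probability that is exponentially small in the size of a largest matching of its graph. Cases that actually come from the model do not look like that. So we ask what happens when an adversary chooses the network and the network generates the evidence.

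One might expect little to change. The posterior is a weighted distribution on the independent sets of a subgraph, and finding large independent sets remains hard after random deletions [3]. We prove that for these networks the hardness disappears, with no assumption on treewidth or degree:

- If each finding is positive with probability at most a constant $r<1/2$, then exact MPE, and exact MAP over any set of roots, take polynomial time with high probability. This covers the networks used in [14] to prove that MPE is NP-hard.
- For arbitrary priors, with or without leaks, ordinary Gibbs sampling mixes in polynomial time from every starting state, with high probability over the evidence. This yields MAP up to additive error, and the probability of the evidence up to relative error.
- If the roots are fair coins, the same approximation guarantees hold when each finding is any Boolean function of two roots. Under a standard cryptographic assumption they fail with three roots.

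Section 2 fixes the model. Section 3 treats disjunctions, and Section 4 treats the other two-input gates and the limits of the results. Section 5 lists what remains open.

## 2 MPE and MAP, on typical evidence

We use the framework of [6; 14]. The roots $Z_1,\dots,Z_n$ are independent Boolean variables with rational priors strictly between 0 and 1. Every other node is defined by a logical formula over its parents. Some nodes are designated as *findings*, and these are the observed nodes. We write $E$ for their joint value, and $L$ for the length of the network's description in bits. Every configuration of positive probability has probability at least $2^{-L}$.

Given a set $\mathbf M$ of nodes and evidence $e$, the MAP problem asks for a configuration $\mathbf m$ that maximizes $\mathbb P(\mathbf M=\mathbf m\mid e)$. The roots determine all other nodes, so MPE is the case in which $\mathbf M$ is the set of roots. By *typical evidence* we mean that $e$ is distributed as $E$. All our bounds hold for every network in the stated class.

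We consider three classes.

- In a *pairwise disjunctive* network, each finding is $Z_u\vee Z_v$, where $u=v$ is allowed. By De Morgan's laws, results for this class have counterparts for conjunctions.
- In a *leaky* pairwise disjunctive network, a finding $j$ may also have the form $Z_u\vee Z_v\vee N_j$. The *leak* $N_j$ is an additional root with no other child. We do not count leaks among the $n$ roots.
- In a *2-local* network, each finding is given as an arbitrary Boolean function of at most two roots.

The first two classes have the disease–finding structure of QMR-DT [16], restricted to two diseases per finding and to reliable links. They also describe group testing with pools of size two.

For these two classes we regard findings as edges of a multigraph on the roots. We describe a configuration by the set $X$ of roots that are *off*, meaning equal to 0. We describe evidence by the set $e$ of *negative* findings. A finding can be negative only if it lies inside $X$.

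For a set $f$ of findings and a root $u$, let $f-u$ be the result of deleting from $f$ the connected component that contains $u$. If no member of $f$ touches $u$, then $f-u=f$. For evidence of positive probability, define

$$\Phi(e)=\sum_{u=1}^n\frac{\mathbb P(E-u=e)}{\mathbb P(E=e)}. \tag{1}$$

This compares $e$ with the observations that differ from it by one additional cluster of negative findings. It governs all running times in Section 3, although no algorithm needs to compute it.

**Lemma 1.** *We have $\mathbb E[\Phi(E)]\le n$, so $\Phi(E)\le n/\delta$ with probability at least $1-\delta$. The same holds if the variables $E-u$ in (1) are replaced by any random variables $E_1,\dots,E_n$.*

*Proof.* The expectation is $\sum_u\sum_e\mathbb P(E_u=e)$, where $e$ ranges over the support of $E$. Each inner sum is at most 1. Now apply Markov's inequality. ∎

For an example, take the complete bipartite graph with $d$ fair roots on each side, and suppose that all findings are positive. Then one side must be entirely on. The posterior has two modes, and the Gibbs sampler needs exponential time to move between them. Accordingly, $\Phi$ is exponentially large for this evidence, and the evidence has probability less than $2^{1-d}$.

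## 3 Complexity Results

We treat exact inference in Section 3.2 and approximate inference in Section 3.3, after placing the results among earlier ones.

### 3.1 Overview

For arbitrary evidence, MPE in pairwise disjunctive networks is NP-complete even when all priors are 1/4 [14, Theorem 3]. The same networks, with small priors, are used in [14, Theorem 5] to study MAP.¹ Heckerman's algorithm [9] computes marginals in time exponential in the number of positive findings.

With all findings positive, the posterior is the hard-core model of statistical physics. On graphs of bounded degree its partition function can be approximated below the tree uniqueness threshold [20], and not above it unless NP = RP [18]. Sampling beyond worst-case thresholds is known for particular families of models [8; 10]. For group testing with random infections, computational thresholds have been studied on random designs [5]. Here the graph is chosen by an adversary, and we assume no uniqueness condition.

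Theorem 1 is structural. When negative findings are more likely than positive ones, every component of the graph left undecided by the evidence has a vertex cover of size $O(\log\Phi)$. The reason is that switching off a large connected set of undecided roots would produce a much more probable observation, which $\Phi$ counts.

Theorem 2 removes the condition on the priors. Its proof uses the method of Jerrum and Sinclair [13; 17]: route paths between solutions, and encode each path by a complementary near-solution. Dyer, Greenhill and Müller [7] applied this method to independent sets under a structural restriction on the graph. The method is useful when near-solutions do not greatly outweigh solutions, as Jerrum and Sinclair showed for matchings in random graphs.

Our contribution is to choose the paths so that each near-solution is an ordinary outcome of the same network, from which the original evidence can be read off. Lemma 1 then bounds the weight of near-solutions on every graph. To handle leaks we use random bonds between two copies of the model, in the manner of [4].

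¹ That reduction starts from a fixed-threshold problem that was later shown to be only NP-complete [1]. We do not rely on it.

### 3.2 Exact MPE and MAP

**Theorem 1.** *Fix $0<r<1/2$, and let $c=6/\log_2(1/(2r))$. Consider pairwise disjunctive networks, without leaks, in which every finding is positive with probability at most $r$. A deterministic algorithm computes exactly, in time $\mathrm{poly}(L)\,(1+\Phi(e)^c)$:*

- *the probability $\mathbb P(e)$ and the posterior marginals of the roots;*
- *a MAP configuration of any given set of roots, and in particular an MPE.*

*On typical evidence, the time is at most $\mathrm{poly}(L)\,(n/\delta)^c$ with probability at least $1-\delta$. If $r\le1/128$, the expected time is polynomial.*

*Proof.* Let $q_v$ be the prior probability that root $v$ is off, and put $\lambda_v=q_v/(1-q_v)$.

*The undecided graph.* Let $S$ be the set of roots touched by negative findings. These roots must be off. A root must be on if it is the only parent of a positive finding, or if it shares a positive finding with a root of $S$. Call all other roots *undecided*, and let $G_e$ be the graph of findings between undecided roots.

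The configurations consistent with $e$ are exactly the sets $S\cup I$ with $I$ independent in $G_e$. Their probabilities are proportional to $\prod_{v\in I}\lambda_v$.

*Switching off a connected set.* Let $U$ be a connected vertex set of $G_e$ with at least two elements, and let $u\in U$. Define

$$z(U)=\sum_{C}\prod_{v\in C}\lambda_v^{-1},$$

where $C$ ranges over the vertex covers of $G_e[U]$. We claim that

$$\Phi(e)\ge 1/z(U). \tag{2}$$

Map each configuration $X$ consistent with $e$ to $Y=X\cup U$. The negative findings of $Y$ are those of $e$ together with some new ones. Each new one touches $U$. None of them touches $S$, because no undecided root shares a finding with $S$. They include all edges of the connected graph $G_e[U]$. The new findings therefore form exactly the component of $u$, and $Y$ belongs to the event $E-u=e$.

Every preimage of $Y$ has the form $Y\setminus C$, where $C$ is a vertex cover of $G_e[U]$. Its probability is $\mathbb P(Y)\prod_{v\in C}\lambda_v^{-1}$. Summing over $Y$ gives $\mathbb P(E=e)\le z(U)\,\mathbb P(E-u=e)$, which proves (2).

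*Small vertex covers.* Take a component of $G_e$ with at least two vertices, and a depth-first search tree of it. Let $T$ be the set of vertices that have a child in the tree. The leaves of a depth-first search tree are pairwise nonadjacent, so $T$ is a vertex cover of the component [15].

For each vertex of $T$, choose the edge to one of its children. The chosen edges form disjoint paths, each with at least two vertices. Let $U$ be the set of vertices on these paths. It consists of $T$ and some leaves, so it is connected. Cut the paths into pieces of two or three vertices. There are at least $|T|/3$ pieces.

A vertex cover of $G_e[U]$ covers every piece. Hence $z(U)$ is at most the product of the corresponding sums for the pieces. For one piece, that sum is the prior probability that all its edges are positive, divided by the prior probability that all its roots are off.

For a piece with two vertices, the sum is at most $r/(1-r)\le2r$. For a path $a,b,d$, we have $q_aq_b\ge1-r$ and $q_bq_d\ge1-r$, so the sum is

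$$\frac{1-q_aq_b-q_bq_d+q_aq_bq_d}{q_aq_bq_d}\le 1-\frac{1-2r}{q_aq_bq_d}\le 2r.$$

Thus $z(U)\le(2r)^{|T|/3}$. By (2), we obtain $4^{|T|}\le\Phi(e)^c$.

*The algorithm.* All the queries factor over the components of $G_e$, and isolated vertices are immediate. Consider a component with vertex cover $T$. Once the roots in $T$ are assigned, the other roots of the component are independent. We can therefore compute the weight of any partial assignment by enumerating the unassigned roots of $T$. This gives $\mathbb P(e)$ and the marginals.

For MAP, let $M$ be the set of MAP roots in the component. In an optimal configuration, let $A\subseteq M\setminus T$ be the roots that are off, and let $D\subseteq T$ be the set of their neighbors. All roots of $D$ are on in every consistent completion.

Suppose that $v\in M\setminus T$ is on and has all its neighbors in $D$. Switching $v$ off keeps the same completions consistent and multiplies their weight by $\lambda_v$. But $q_v\ge1-r>1/2$, so $\lambda_v>1$, which contradicts optimality. Hence $A$ is exactly the set of roots in $M\setminus T$ whose neighbors all lie in $D$.

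It suffices to enumerate the sets $D\subseteq T$ and the assignments to $M\cap T$, and to evaluate each candidate by summing over $T\setminus M$. This takes time $4^{|T|}\mathrm{poly}(L)$.

The last two assertions follow from Lemma 1, since $c\le1$ when $r\le1/128$. ∎

With priors 1/4, a finding is positive with probability at most $7/16$. So Theorem 1 applies to the networks in the NP-hardness proof of [14].

Exact inference does need some restriction on the priors. Take any graph and put $\lambda_v=4^{-n}$ for every root. Then all findings are positive with overwhelming probability. For this evidence,

$$\mathbb P(e)\,(1+4^{-n})^n=\sum_I4^{-n|I|},$$

where $I$ ranges over the independent sets. The digits of this number count the independent sets of each size, which is #P-hard [19]. For unrestricted priors we therefore turn to approximation.

### 3.3 Approximate MAP

Consider a reversible Markov chain with transition matrix $P$ and stationary distribution $\pi$. Put $Q(K,K')=\pi(K)P(K,K')$. A *move* is an unordered pair of distinct states with $Q(K,K')>0$. The *relaxation time* $\tau$ is the least constant such that every function $g$ satisfies

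$$\mathrm{Var}_\pi(g)\le\tau\sum_{\text{moves }\{K,K'\}}Q(K,K')\,(g(K)-g(K'))^2.$$

If the eigenvalues of $P$ are nonnegative, then after $t$ steps from a state $K$ the total variation distance to $\pi$ is at most $\pi(K)^{-1/2}e^{-t/\tau}$. For our posteriors, $\tau\,(L+\ln(1/\varepsilon))$ steps therefore give error at most $\varepsilon$ from every start.

We use the following form of the multicommodity flow bound [17].

**Lemma 2.** *Suppose that each ordered pair $(X,X')$ of states is joined by a random path of at most $n$ distinct moves. Define the load of a move to be*

$$\sum_{X,X'}\pi(X)\pi(X')\Pr[\text{the path from }X\text{ to }X'\text{ uses the move}].$$

*Suppose that every move $\{K,K'\}$, with $\pi_*=\min(\pi(K),\pi(K'))$, has load at most $2\Phi\pi_*$ and satisfies $Q(K,K')\ge\pi_*/(2n)$. Then $\tau\le2n^2\Phi$.*

*Proof.* Write $\mathrm{Var}_\pi(g)=\frac12\sum\pi(X)\pi(X')(g(X)-g(X'))^2$. Expand each difference along its path and apply the Cauchy–Schwarz inequality. The variance is then at most $n/2$ times the sum, over moves, of the load multiplied by $(g(K)-g(K'))^2$. Each load is at most $4n\Phi\,Q(K,K')$. ∎

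The *Gibbs sampler* picks one of the $n$ roots uniformly. It resamples that root given the other roots and the evidence, with the leaks summed out. Its transition matrix is an average of orthogonal projections, so its eigenvalues are nonnegative.

**Theorem 2.** *In every leaky pairwise disjunctive network, with arbitrary priors and leak probabilities, the Gibbs sampler given evidence $e$ has relaxation time at most $2n^2\Phi(e)$. On typical evidence, its expected relaxation time is at most $2n^3$.*

*Proof.* Let $\rho_j$ be the probability that the leak of finding $j$ is 0, with $\rho_j=1$ if there is no leak. If every finding in $f$ lies inside $X$, then

$$\mathbb P(X,f)=\mathbb P(X)\prod_{j\in f}\rho_j\prod_{j\notin f,\;j\subseteq X}(1-\rho_j).$$

Otherwise $\mathbb P(X,f)=0$. The posterior is $\pi(X)=\mathbb P(X,e)/\mathbb P(e)$. For states that differ in one root,

$$Q(K,K')=\frac1n\cdot\frac{\pi(K)\pi(K')}{\pi(K)+\pi(K')}\ge\frac{\pi_*}{2n}.$$

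It remains to construct paths with small loads.

*The paths.* Let $X$ and $X'$ have positive posterior probability, and let $D$ be their symmetric difference. Every negative finding lies inside $X\cap X'$, so none touches $D$.

Call a finding *crossing* for $(X,X')$ if it joins $X\setminus X'$ to $X'\setminus X$. Open each crossing finding $j$ independently with probability $\rho_j$. Let $\omega$ be the set of open findings, and let $\mu_{X,X'}$ be its distribution. The components of the graph $(D,\omega)$ are called *clusters*. Each is bipartite, with one side in $X$ and the other in $X'$.

The path treats the clusters in the order of their least vertices. For a cluster $H$ with least vertex $u$, fix a breadth-first order from $u$ along open findings. Every prefix of this order is connected. First delete the vertices of $H\cap X$ from the current state, in this order. Then insert the vertices of $H\cap X'$, in the reverse order. The whole path changes each root at most once.

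*The complementary state.* Let $K$ be any state visited while $H$ is treated, including the first and the last. Define

$$\bar K=(X\cap X')\cup(D\setminus K),$$

and let $\gamma$ be the set of open findings that lie inside $\bar K$.

No open finding lies inside $K$. Indeed, $K$ contains exactly one side of every other cluster, and part of one side of $H$. Hence $\omega\setminus\gamma$ consists of findings that are crossing for $(K,\bar K)$.

We claim that

$$(e\cup\gamma)-u=e. \tag{3}$$

During the deletions, the deleted vertices form a set $R=\Pi\cap X$, where $\Pi$ is a prefix of the order. Then $\gamma$ consists of the open findings that touch $R$. Every open finding inside $\Pi$ touches $R$, and these findings connect $\Pi$. So $\gamma$ is either empty, or connected and incident with $u$.

During the insertions, the vertices not yet inserted form a set $R=\Pi\cap X'$, and the same argument applies. In both cases $\gamma$ lies inside $D$, which $e$ does not touch. This proves (3).

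*An identity of weights.* We next show that

$$\mathbb P(X,e)\,\mathbb P(X',e)\,\mu_{X,X'}(\omega)=\mathbb P(K,e)\,\mathbb P(\bar K,e\cup\gamma)\,\mu_{K,\bar K}(\omega\setminus\gamma). \tag{4}$$

Each root belongs to as many of $K,\bar K$ as of $X,X'$, so the prior factors agree. A finding with at most one parent in $D$ sees the same two restrictions on both sides, so its factors agree as well.

Now let $j$ have two distinct parents in $D$. On the left, it contributes $\rho_j$ if it is open. Otherwise it contributes $1-\rho_j$, either as an unopened crossing finding or as a positive finding inside one of $X,X'$. On the right there are three cases.

- If $j$ is crossing for $(K,\bar K)$, it contributes the same factor through $\mu_{K,\bar K}$.
- If $j$ lies inside $K$, it is not open, and it contributes $1-\rho_j$ through $\mathbb P(K,e)$.
- If $j$ lies inside $\bar K$, it is open exactly when it belongs to $\gamma$. It contributes the same factor through $\mathbb P(\bar K,e\cup\gamma)$.

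This proves (4). In particular, a path of positive probability visits only states of positive posterior probability.

*The loads.* Fix a move that changes a root $v$, and let $K$ be its endpoint of smaller posterior probability. Encode each triple $(X,X',\omega)$ whose path uses this move by $(\bar K,\gamma,\omega\setminus\gamma)$.

Each encoding comes from at most two triples. It determines $D$, $X\cap X'$ and $\omega$, and hence the clusters and their order. The current cluster $H$ is the one containing $v$. On earlier clusters $X$ agrees with $\bar K$, and on later clusters it agrees with $K$. On $H$, it is one of the two sides of a connected bipartite graph.

Divide (4) by $\mathbb P(e)^2$ and sum over the encodings. For fixed $\bar K$ and $\gamma$, the factors $\mu_{K,\bar K}$ sum to at most 1. By (3), the load is at most

$$2\pi(K)\sum_{u}\ \sum_{(Y,f):\,f-u=e}\frac{\mathbb P(Y,f)}{\mathbb P(e)}=2\pi(K)\,\Phi(e).$$

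Lemma 2 gives the first assertion, and Lemma 1 gives the second. ∎

**Theorem 3.** *For leaky pairwise disjunctive networks with arbitrary priors, each of the following can be computed by a randomized algorithm in time $\mathrm{poly}(L,1/\varepsilon,1/\delta)$. The algorithm succeeds with probability at least $1-\delta$ over typical evidence and its own coins.*

*(a) For any given set $\mathbf M$ of nodes, a configuration $\mathbf m$ with $\mathbb P(\mathbf m\mid e)\ge\max_{\mathbf m'}\mathbb P(\mathbf m'\mid e)-\varepsilon$.*

*(b) The probability $\mathbb P(e)$, within a factor $1\pm\varepsilon$.*

*(c) The Shannon entropy of $E$, within additive error $\varepsilon$.*

*Proof.* Start the Gibbs sampler with exactly those roots off that are touched by negative findings. This state has positive posterior probability.

By Theorem 2 and Lemma 1, running for $(2n^3/\eta)(L+\ln(1/\eta'))$ steps gives a sample within total variation distance $\eta'$ of the posterior, except on evidence of total probability $\eta$. Given the roots and the evidence, the leaks are independent and easy to sample. We use polynomially many samples below, so the errors $\eta$ and $\eta'$ can be made small in total at polynomial cost.

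For (a), draw $O(\varepsilon^{-2}\log(2/\delta))$ samples and return the most frequent value of $\mathbf M$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to any linear order on the configurations. It shows that, with the required probability, all empirical frequencies are within $\varepsilon/2$ of the posterior probabilities.

For (b), order the $k$ findings, and write $\mathbb P(e)$ as the product of the conditional probabilities of their observed values. The first $j-1$ findings form a network of the same class, and their values are typical evidence for it. We can thus estimate the $j$th factor by sampling from that network's posterior and simulating finding $j$.

The probability that the $j$th factor is smaller than $\delta/(4k)$ is at most $\delta/(4k)$. Outside these events, polynomially many samples estimate every factor within relative error $\varepsilon/(4k)$, which suffices.

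For (c), the entropy is the expectation of $-\log_2\mathbb P(e)$, and this quantity lies in $[0,L]$. Generate evidence from the network and estimate the quantity by (b), with failure probability at most $\varepsilon/(4L)$. Truncate each estimate to $[0,L]$, and average polynomially many of them. ∎

## 4 Going beyond disjunction

Negation changes the posterior substantially. Findings can now impose implications and equivalences, so changing one root at a time may not even connect the consistent configurations. For fair roots, a different choice of moves and encodings overcomes this.

**Theorem 4.** *Consider 2-local networks in which every root has prior 1/2. Given the evidence, one can construct in polynomial time a starting state and a reversible Markov chain whose stationary distribution is the posterior. The chain has polynomial-time steps and nonnegative eigenvalues. On typical evidence its expected relaxation time is at most $2n^3$. Consequently, all conclusions of Theorem 3 hold for these networks.*

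*Proof.* Up to complementing its value, a function of at most two roots is either a parity or a conjunction of two literals. Here constants and single roots count as parities.

First condition on the values of all parity findings. The consistent assignments are then parameterized by at most $n$ independent fair bits. Each root becomes a constant or a literal of one of these bits. Each remaining finding becomes a constant, a literal, or a conjunction of two literals on distinct bits.

Conditional on the parities, the remaining evidence is generated from these fair bits. It therefore suffices to treat networks whose findings are *terms*, that is, conjunctions of one or two literals on distinct variables. We now describe evidence by the set $e$ of true terms. The posterior is uniform on the set $\Omega_e$ of consistent assignments, which is the solution set of a 2-CNF formula.

*The chain.* Say that variables $v,w$ are *tied* if $x_v\oplus x_w$ is constant on $\Omega_e$. This is an equivalence relation. Its classes, and a starting state, can be computed by solving 2-SAT instances.

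The chain picks a variable uniformly. With probability 1/2 it flips that variable's whole class, provided the result lies in $\Omega_e$. Otherwise it stays where it is. The chain is symmetric and lazy, and every move has $Q(K,K')\ge1/(2n|\Omega_e|)$.

We need a standard property of 2-CNF formulas. Suppose that $y,y'\in\Omega_e$ are distinct, and that no third solution agrees with them wherever they agree with each other. For any $z\in\Omega_e$, the coordinatewise majority of $y,y',z$ is a solution, so it equals $y$ or $y'$. Hence the variables on which $y$ and $y'$ differ are all tied. They form a whole class, since a variable tied to one of them must also differ.

By induction on the number of differences, any two solutions are joined by a path of moves that changes each differing variable once and changes no other variable.

*The paths.* Given $x,x'\in\Omega_e$, let $D$ be the set of variables on which they differ. Join two variables of $D$ if they occur in a common term.

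A term meets at most one component of this graph. So replacing $x$ by $x'$ on any union of components gives a solution. Our path treats the components in the order of their least variables. It flips each component by a fixed sequence of moves of the kind just described.

Every term that meets $D$ is false under both $x$ and $x'$, since it has the same value under both and one of its literals changes. This has two consequences.

1. If a term has one variable in $D$ and the other outside $D$, then its literal on the outside variable is false.
2. If a term has two variables in $D$, then exactly one of its literals is true under $x$.

*The encoding.* Let $K$ be a state visited while the component $H$ is treated, and let $u$ be the least variable of $H$. Fix a spanning tree of $H$ rooted at $u$, whose edges are terms. Define an assignment $y$ as follows.

- Outside $H$, put $y=x\oplus x'\oplus K$.
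- Put $y_u=x_u$.
- For each other $w\in H$, choose $y_w$ so that the literal on $w$ is true in the term joining $w$ to its parent.

For any assignment $y$ and variable $u$, let $C(y,u)$ be the smallest set containing $u$ with the following closure property: if a term has one variable in the set, and its literal on another variable $w$ is true under $y$, then $w$ is in the set. Let $d_u(y)$ be the set of terms that are true under $y$ and do not meet $C(y,u)$.

For the assignment just constructed, $C(y,u)=H$. The spanning tree shows that $C(y,u)$ contains $H$, and consequence 1 shows that $H$ has the closure property.

Moreover, $d_u(y)=e$. Terms that meet $H$ do not belong to $e$. On the variables of any other term, $y$ agrees with $x$ or with $x'$.

*The loads.* Given $K$, the pair $(y,u)$ determines $(x,x')$. It first determines $H=C(y,u)$. Outside $H$, the set $D$ consists of the variables on which $y$ and $K$ differ. This gives all the components and their order.

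Outside $D$ and on later components, $x$ agrees with $K$. On earlier components it agrees with $y$. On $H$, consequence 2 determines $x$ from $x_u=y_u$. Finally, $x'$ is $x$ with $D$ flipped.

Define $\Phi$ by (1), with $E-u$ replaced by $d_u(Y)$ for a uniformly random assignment $Y$. The load of every move is at most

$$\frac{|\{(y,u):d_u(y)=e\}|}{|\Omega_e|^2}=\frac{\Phi(e)}{|\Omega_e|}.$$

Lemmas 1 and 2 give the bound on the expected relaxation time. The proof of Theorem 3 used only a posterior sampler and the fact that the class is closed under deleting findings, so it applies here too. ∎

A 2-local network with fair roots is a function in which each output bit depends on two input bits. It is well known that such a function can be inverted using 2-SAT [2]. Theorem 4 gives more: one can sample an almost uniform preimage of a random output. So no such function is *distributionally* one-way in the sense of Impagliazzo and Luby [11].

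The number two cannot be increased under a standard assumption. Applebaum, Ishai and Kushilevitz [2] construct one-way functions in which each output bit depends on three input bits, assuming that random linear codes are hard to decode. A posterior sampler for the corresponding networks would invert these functions.

The direction of the noise in Theorem 2 also matters. A leak produces false positives. To produce false negatives instead, take one finding $(Z_u\vee Z_v)\wedge N_{uv}$ for every pair of roots, with independent fair $N_{uv}$. The negative findings then form a random graph in which the roots that are off are a planted clique. Extending Theorem 3 to these findings would solve the planted clique problem, which is believed to be hard for cliques of size $n^{1/2-\Omega(1)}$ [12].

## 5 Conclusion

For findings that are disjunctions of two roots, the hardness of approximate inference comes entirely from improbable evidence. When each finding is positive with probability at most a constant below 1/2, the same is true of exact MPE and of exact MAP over roots. For fair roots, approximate inference on typical evidence is tractable for all two-input findings. One quantity accounts for all these results: the ratio between the probability of slightly altered evidence and the probability of the evidence observed.

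We have not settled 2-local networks that combine arbitrary priors with negations or parities. Nor have we settled two-parent Noisy-OR findings whose individual links can fail, since there a negative finding no longer reveals its parents. We also do not know how far the constant 1/2 in Theorem 1 can be raised.

## References

[1] S. Akmal and R. Williams. MAJORITY-3SAT (and related problems) in polynomial time. In *Proceedings of FOCS*, 2021.

[2] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in NC⁰. *SIAM Journal on Computing*, 36(4):845–888, 2006.

[3] H. Bennett, D. Reichman, and I. Shinkar. On percolation and NP-hardness. In *Proceedings of ICALP*, 2016.

[4] L. Chayes, J. Machta, and O. Redner. Graphical representations for Ising systems in external fields. *Journal of Statistical Physics*, 93, 1998.

[5] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein, and I. Zadik. Statistical and computational phase transitions in group testing. In *Proceedings of COLT*, 2022.

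[6] F. G. Cozman and D. D. Mauá. The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence*, 262, 2018.

[7] M. Dyer, C. Greenhill, and H. Müller. Counting independent sets in graphs with bounded bipartite pathwidth. *Random Structures & Algorithms*, 59(2), 2021.

[8] A. Galanis and D. Štefankovič. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416, 2026.

[9] D. Heckerman. A tractable inference algorithm for diagnosing multiple diseases. In *Proceedings of UAI*, 1989.

[10] B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.

[11] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *Proceedings of FOCS*, 1989.

[12] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 3(4):347–359, 1992.

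[13] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18(6):1149–1178, 1989.

[14] D. D. Mauá, C. P. de Campos, and F. G. Cozman. The complexity of MAP inference in Bayesian networks specified through logical languages. In *Proceedings of IJCAI*, 2015.

[15] C. Savage. Depth-first search and the vertex cover problem. *Information Processing Letters*, 14(5):233–235, 1982.

[16] M. Shwe, B. Middleton, D. Heckerman, M. Henrion, E. Horvitz, H. Lehmann, and G. Cooper. Probabilistic diagnosis using a reformulation of the INTERNIST-1/QMR knowledge base I. *Methods of Information in Medicine*, 30:241–255, 1991.

[17] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1(4):351–370, 1992.

[18] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Annals of Probability*, 42(6):2383–2416, 2014.

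[19] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3):410–421, 1979.

[20] D. Weitz. Counting independent sets up to the tree threshold. In *Proceedings of STOC*, 2006.
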